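\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ran}{\mathbb{R}_{\mathrm{an}}}

\begin{document}
\title{Limit laws for generative adversarial networks\\ without identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Limit distributions for generative adversarial networks (GANs) have been derived under convexity, uniqueness or nondegeneracy conditions that neural networks generally violate. We remove these conditions. Suppose that the activations are analytic and the weights are bounded, and let the target be any compactly supported distribution. We prove that every statistic defined from the empirical objective by a first-order formula behaves in distribution like $Cn^{-\alpha}$, or vanishes, where $C\ne0$ and the rational exponent $\alpha$ are functions of one Gaussian process. This covers the error of the optimal value, the trained weights and the excess error of the trained generator. The exponent of the excess error can be random, and every rational number above $1/2$ occurs. The main step is to show that every first-order property of a Gaussian analytic function is almost surely stable under small perturbations. For ReLU networks, the optimal value has a limit law when the distributions are subanalytic, and it can fail to have one for a target with a bounded density.
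\end{abstract}

\textbf{Keywords:} GAN, limit distribution, minimax estimation, quantifier elimination, singular model, Weierstrass division.

\section{Introduction}

A generative adversarial network (Goodfellow et al. 2014) fits a distribution by solving a game between two neural networks. The game is played on a finite sample, so its value and its solution are random. Many upper bounds are known for their errors. Much less is known about the exact order of these errors and about their distribution.

Let $f_w$, $w\in\W$, be the discriminator and $g_\theta$, $\theta\in\Theta$, the generator. Let $X\sim\nu$ be the target, $Z\sim\mu$ the input variable and $\phi$ the measuring function. Given independent i.i.d.\ samples $X_1,\dots,X_n$ and $Z_1,\dots,Z_m$, put
\begin{align*}
L(\theta,w)&=\E\phi(1-f_w(g_\theta(Z)))+\E\phi(f_w(X)),\\
L_n(\theta,w)&=\frac1m\sum_{j=1}^m\phi(1-f_w(g_\theta(Z_j)))+\frac1n\sum_{i=1}^n\phi(f_w(X_i)).
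\end{align*}
We write $m=\infty$ when the first average is replaced by its expectation. The population and empirical objectives are
\begin{equation}\label{obj}
d(\theta)=\max_{w\in\W}|L(\theta,w)|-2\phi(1/2),\qquad
d_n(\theta)=\max_{w\in\W}|L_n(\theta,w)|-2\phi(1/2).
\end{equation}
For a minimizer $\hat\theta_n$ of $d_n$, the \emph{value error} and the \emph{excess error} are
\[
\mathcal E_n=\min_\Theta d_n-\min_\Theta d,\qquad
\mathcal R_n=d(\hat\theta_n)-\min_\Theta d .
\]

Upper bounds for errors of this kind were given by Arora et al. (2017), Liang (2017), Zhang et al. (2018), and Ji, Zhou and Liang (2021). Hasan and Sang (2023) bounded both errors almost surely by a multiple of $(\log m/m)^{1/2}+(\log n/n)^{1/2}$. They asked for lower bounds that would determine the true rate, and for an analysis of regularized estimators. Their paper is our starting point.

The known limit distributions need more structure. Shapiro (2008) treated the value of convex-concave problems. Biau et al. (2020) and Kaji, Manresa and Pouliot (2023) proved asymptotic normality of adversarial estimators at a unique nondegenerate optimum. The closest work is Meitz and Shapiro (2025), who obtained non-Gaussian limits for minimax values and solutions under regularity conditions from sensitivity analysis. For multiple solutions, Meitz (2021) gave consistency results and confidence sets. Neural networks are not regular in this sense. Their objective is neither convex nor concave, hidden units can be permuted, and redundant units create singular sets of optimal weights. In likelihood inference, singularities have been handled by analytic and algebraic geometry (Watanabe 2009; Drton 2009), and they are known to produce fractional rates (Rotnitzky et al. 2000). Those results do not cover a minimum of maxima.

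This paper has three contributions. First, for analytic activations we obtain the asymptotic form of $\mathcal E_n$, $\mathcal R_n$, $\hat\theta_n$ and every other statistic that can be defined from $L_n$ with finitely many quantifiers. The only assumption on the distributions is bounded support, and nothing is assumed about the optima. To our knowledge, this is new even for ordinary minimization. Second, we give a formula for the limit of $\sqrt n\,\mathcal E_n$ which also applies to ReLU networks with subanalytic distributions. Third, we show that random rational exponents do occur, and that ReLU networks need some condition on the target.

Section \ref{main} states the theorems and Section \ref{proof} proves them. Section \ref{cons} applies them to the errors in the literature and gives the two examples. Section \ref{conc} lists what remains open.

\section{Main results}\label{main}

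The networks we have in mind are
\[
f_w(x)=W_k\sigma_{k-1}(\cdots\sigma_1(W_1x)),\qquad
g_\theta(z)=\Theta_s\tilde\sigma_{s-1}(\cdots\tilde\sigma_1(\Theta_1z)).
\]
Biases, shared weights and an output activation are allowed. The sets $\Theta$ and $\W$ are nonempty, compact and semialgebraic, for example products of Frobenius balls. Put $K=\Theta\times\W$, and let $\|\cdot\|_\infty$ be the supremum norm on $K$. All statements below, except the examples, also hold without the absolute values in \eqref{obj}; in \eqref{D} one then takes $\epsilon=1$ only.

Throughout, $\mu$ and $\nu$ have compact support. Either $n/m\to\rho\in(0,\infty)$, or $m=\infty$ and $\rho=0$. For $u=(\theta,w)$ write
\[
\xi(u,x)=\phi(f_w(x)),\qquad \zeta(u,z)=\phi(1-f_w(g_\theta(z))),\qquad G_n=\sqrt n\,(L_n-L).
\]
Let $G$ be the centered Gaussian process on $K$ with covariance
\[
\operatorname{Cov}(\xi(u,X),\xi(u',X))+\rho\operatorname{Cov}(\zeta(u,Z),\zeta(u',Z)).
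\]
The main theorem uses one property of the networks.

\medskip
\noindent\textbf{(A)} The functions $\xi$ and $\zeta$ are real analytic on neighborhoods of $K\times\operatorname{supp}\nu$ and $K\times\operatorname{supp}\mu$.
\medskip

This holds for all $\mu,\nu$ if the activations are sigmoid, tanh, softplus, SiLU or GELU and $\phi(x)=x$. It also holds for $\phi=\log$ when such a discriminator ends with a sigmoid.

A \emph{formula} is a finite expression built with ``and'', ``or'', ``not'' and the quantifiers $\exists,\forall$ over $\R$ from
\begin{itemize}
\item real variables, real constants and $+,\times,=,<$;
\item fixed functions that are analytic near compact semialgebraic sets and are restricted to these sets;
\item a symbol $\ell$ for a function on $K$.
\end{itemize}
Restricted functions are set to zero outside their domains. The constants and fixed functions may depend on $\mu$ and $\nu$. In particular $L$ is allowed, by Lemma \ref{hilbert}.

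Given a formula $\psi(\tau,r,\ell)$, let $T(r,\ell)$ be the real number $\tau$ that satisfies it, or $0$ if there is not exactly one. We call $T_n=T(n,L_n)$ a \emph{definable statistic}. Maxima, minima, derivatives and lexicographic selections can all be expressed by formulas. From now on $\hat\theta_n$ is the lexicographically smallest minimizer of $d_n$; any other rule given by a formula would do. Then $\mathcal E_n$, $\mathcal R_n$ and the coordinates of $\hat\theta_n$ are definable statistics.

\begin{theorem}\label{T1}
Assume (A). The process $G$ and the samples for the different values of $n$ can be constructed on one probability space so that the following holds. For every definable statistic $T_n$ there are measurable functions $\alpha=\alpha(G)\in\mathbb Q\cup\{\infty\}$ and $C=C(G)\in\R\setminus\{0\}$ such that, almost surely,
\begin{equation}\label{law}
n^{\alpha}T_n\to C\quad\text{if }\alpha<\infty,\qquad\qquad
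T_n=0\text{ for all large }n\quad\text{if }\alpha=\infty .
\end{equation}
Consequently, for every real $r$, the variables $n^rT_n$ converge in distribution in $[-\infty,\infty]$. The limit is $0$ on $\{\alpha>r\}$, $C$ on $\{\alpha=r\}$ and $\operatorname{sgn}(C)\,\infty$ on $\{\alpha<r\}$. The convergence is joint for any finite collection of statistics.
\end{theorem}

The proof identifies the limit: $Ct^{2\alpha}$ is the leading term of $T(t^{-2},L+tG)$ as $t\downarrow0$. Since $C\neq0$, \eqref{law} bounds the statistic from below as well as from above.

For the value error a weaker assumption suffices. An expansion of the real field is \emph{o-minimal} if every subset of $\R$ definable in it is a finite union of points and intervals. The sets defined by formulas without $\ell$ form such a structure, denoted $\Ran$ (van den Dries 1986).

\medskip
\noindent\textbf{(B)} The functions $\xi$ and $\zeta$ are continuous, and Lipschitz in $u\in K$ uniformly over the supports. The function $L$ is definable in some o-minimal expansion of the real field.
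\medskip

Condition (A) implies (B). Condition (B) also holds for ReLU networks with analytic $\phi$ when the distributions are \emph{subanalytic}. By this we mean that each of $X$ and $Z$ has the law of some $S(Y)$, where $Y$ has a density on a cube, and both the density and the bounded map $S$ are definable in $\Ran$. Examples are finitely supported laws, truncated Gaussians, and outputs of ReLU generators with uniform input. Indeed, parametric integrals of functions definable in $\Ran$ are polynomials in such functions and their logarithms (Comte, Lion and Rolin 2000; Cluckers and Miller 2011), and $\Ran$ stays o-minimal when the exponential function is added (van den Dries and Miller 1994).

Put $V(\ell)=\min_\theta\max_w|\ell(\theta,w)|$. For a curve $\vartheta:(0,1)\to\Theta$ with a limit $\vartheta_0$ at $0$, and for $\epsilon=\pm1$, let
\[
a_\vartheta(w,\epsilon)=\limsup_{t\downarrow0,\ w'\to w}\frac{\epsilon L(\vartheta(t),w')-V(L)}{t}\in[-\infty,\infty],
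\]
where $w'=w$ is allowed. For $h\in C(K)$ define
\begin{equation}\label{D}
D(h)=\inf_\vartheta\ \sup_{w\in\W,\ \epsilon=\pm1}\ \{a_\vartheta(w,\epsilon)+\epsilon h(\vartheta_0,w)\}.
\end{equation}

\begin{theorem}\label{T2}
Assume (B). Then $D$ is finite, $1$-Lipschitz and positively homogeneous, and $\sqrt n\,\mathcal E_n$ converges in distribution to $D(G)$.

Suppose also that $m=n$ or $m=\infty$, and that the samples are initial segments of infinite i.i.d.\ sequences. Then the set of limit points of $(n/(2\log\log n))^{1/2}\mathcal E_n$ is almost surely $D(\mathcal K)$, where $\mathcal K$ is the unit ball of the reproducing kernel Hilbert space of $G$.
\end{theorem}

\section{Proof}\label{proof}

A function on an open subset of a real Hilbert space is \emph{analytic} if it is locally the restriction of a holomorphic function on the complexification. ``Near a set'' means on an open neighborhood of it. We begin by placing the empirical process in a Hilbert space that its Gaussian limit fills.

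\begin{lemma}\label{hilbert}
Under (A), $L$ is analytic near $K$. There is a separable Hilbert space $H$ of functions on a neighborhood $\Omega_0$ of $K$ with the following properties.
\begin{enumerate}
\item[(i)] The map $(h,u)\mapsto h(u)$ is analytic on $H\times\Omega_0$, and $\|h\|_\infty\le c\|h\|_H$ for a constant $c$.
\item[(ii)] Almost surely $G_n\in H$. Moreover $\sup_n\E\|G_n\|_H^2<\infty$, and $G_n\to G$ in distribution in $H$.
\item[(iii)] The support of the law $\gamma$ of $G$ is all of $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
By compactness there is a bounded complex neighborhood $\Omega$ of $K$ to which all $\xi(\cdot,x)$ and $\zeta(\cdot,z)$ extend holomorphically, with extensions jointly continuous on $\overline\Omega$ times the supports. Let $\Omega_0$ be the set of real points of $\Omega$. Let $B$ be the real Hilbert space of square integrable holomorphic functions on $\Omega$ that are real on $\Omega_0$. Cauchy's estimates give (i) for $B$.

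The variables $\xi(\cdot,X)$ and $\zeta(\cdot,Z)$ are bounded random elements of $B$. Hence $L\in B$, the second moments of $G_n$ are bounded, and $G_n\to G$ in distribution by the central limit theorem in Hilbert space.

Let $H\subset B$ be the orthogonal complement of the kernel of the covariance operator of $G$. It is the support of $\gamma$. If $e$ is in the kernel, then $\langle\xi(\cdot,X),e\rangle$ has variance zero, and so does $\langle\zeta(\cdot,Z),e\rangle$ when $\rho>0$. Thus $\langle G_n,e\rangle=0$ almost surely. The kernel is separable, so $G_n\in H$ almost surely.
\end{proof}

We now study how the truth of a formula depends on $h\in H$. Below, ``null'' and ``almost every'' refer to $\gamma$, and $O$ is an open subset of $H$. A \emph{box} is a product of nondegenerate compact intervals. We use repeatedly that every open cover of a subset of $H\times\R^a$ has a countable subcover.

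\subsection{Analytic functions of a Gaussian parameter}

We need the Weierstrass theorems with a parameter $e$ in a Hilbert space (Ramis 1970). Let $A(e,s)$ be analytic near $(e_0,s_0)$, with $s\in\R$, and let $A(e_0,\cdot)$ vanish to finite order $r\ge0$ at $s_0$.

\emph{Preparation.} Near $(e_0,s_0)$, the function $A$ is the product of an analytic function without zeros and a polynomial in $s$ whose coefficients are analytic in $e$.

\emph{Division.} If $J$ is a box and $F(e,s,y)$ is analytic near $\{(e_0,s_0)\}\times J$, then near this set
\begin{equation}\label{div}
F(e,s,y)=Q(e,s,y)A(e,s)+\sum_{l=0}^{r-1}R_l(e,y)s^l
\end{equation}
with $Q$ and $R_l$ analytic.

The usual proofs, by Cauchy integrals over a small circle around $s_0$, treat $e$ and $y$ as parameters. One circle serves all $y\in J$ by compactness.

\begin{lemma}\label{null}
If $O$ is connected and $F:O\to\R$ is analytic and not identically zero, then $\{F=0\}$ is null.
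\end{lemma}

\begin{proof}
The finite rational combinations $e$ of an eigenbasis of the covariance operator form a countable dense subset of $H$. At any zero of $F$ some term of the Taylor series is nonzero. So the zero belongs to one of the Borel sets
\[
N_e=\{h\in O: F(h)=0,\ \partial_e^kF(h)\ne0\text{ for some }k\ge1\},\qquad e\neq0.
\]
Each line parallel to $e$ meets $N_e$ in a discrete, hence countable, set. We can write $G=G'+\eta e$ with $\eta$ a nondegenerate normal variable independent of $G'$. Fubini's theorem gives $\gamma(N_e)=0$.
\end{proof}

Rings of analytic germs in infinitely many variables are not Noetherian. The next lemma recovers, at almost every $h$, the consequence of the Noetherian property that we need. Its induction is modeled on the proof of R\"uckert's basis theorem. The essential point is that the exceptional set of $h$ does not depend on $x$.

\begin{lemma}\label{slices}
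Let $U\subset\R^a$ be open, let $J$ be a box, and let $F$ be an $\R^k$-valued function analytic near $O\times U\times J$. Call $(h_0,x_0)$ \emph{good} if there are $y_1,\dots,y_q\in J$ and scalar functions $\beta_i$, analytic near $\{(h_0,x_0)\}\times J$, such that
\begin{equation}\label{span}
F(h,x,y)=\sum_{i=1}^q\beta_i(h,x,y)\,F(h,x,y_i)
\end{equation}
for $(h,x)$ near $(h_0,x_0)$ and all $y\in J$. Then for almost every $h_0\in O$, all points of $\{h_0\}\times U$ are good.
\end{lemma}

\begin{proof}
The set of good points is open. By countable covering we may assume that $O$ and $U$ are balls. We use induction on $a$ and, for fixed $a$, on $k$. We omit the arguments $h,x$ when convenient.

Let $k=1$. If $F$ vanishes on $O\times U\times J$, there is nothing to prove. Otherwise choose $(x_1,y_1)$ such that $F(\cdot,x_1,y_1)$ is not identically zero. Its zero set $N$ is null by Lemma \ref{null}. Put $A(h,x)=F(h,x,y_1)$. For $h_0\notin N$, the function $A(h_0,\cdot)$ has a nonzero germ at every $x_0\in U$, because $U$ is connected. If $A(h_0,x_0)\ne0$, take $\beta_1=F/A$. This settles the case $a=0$.

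If $A(h_0,x_0)=0$, choose linear coordinates $x=(x',s)$ in which $A(h_0,x_0',\cdot)$ vanishes to finite order $r$ at $s_0$. Apply \eqref{div} with $e=(h,x')$, on a product neighborhood of $(h_0,x_0',s_0)$. Countably many such neighborhoods cover all the points under consideration, so it suffices to treat one of them.

The vector $R=(R_0,\dots,R_{r-1})$ depends on only $a-1$ of the variables $x$. By induction, for almost every $h$ and every $x'$ we have, locally, $R(y)=\sum_{i\ge2}\beta_i(y)R(y_i)$. Substituting into \eqref{div} gives
\[
F(y)-\sum_{i\ge2}\beta_i(y)F(y_i)=\Big(Q(y)-\sum_{i\ge2}\beta_i(y)Q(y_i)\Big)F(y_1),
\]
which has the form \eqref{span}.

Now let $k>1$, and apply the case $k=1$ to the first component of $F$. Cover the points that are good for this component by countably many product neighborhoods, each with one representation \eqref{span}. On each of them, the function
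\[
F'(y)=F(y)-\sum_i\beta_i(y)F(y_i)
\]
has first component zero. By the case $k-1$, for almost every $h$ and every $x$ we have, locally, $F'(y)=\sum_j\beta_j'(y)F'(y_j')$. Each $F'(y_j')$ is an analytic combination of $F(y_j')$ and the $F(y_i)$. This gives \eqref{span} for $F$.
\end{proof}

\subsection{Elimination of quantifiers at almost every function}

This subsection adapts the proof by Denef and van den Dries (1988) of Gabrielov's (1968) theorem of the complement. Lemma \ref{slices} replaces their finiteness argument.

A set $S\subset O\times\R^a$ is \emph{semianalytic} if its projection to $\R^a$ is bounded and, near each point of $O\times\R^a$, it is given by a Boolean combination of sign conditions on finitely many analytic functions. A set $Y\subset O\times\R^a$ is \emph{$b$-existential} if it is the projection of a semianalytic subset of $O\times\R^a\times\R^b$. It is \emph{admissible} if almost every $h_0\in O$ has a neighborhood over which $Y$ is $b$-existential for some $b$.

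Finite unions of $b$-existential sets are $b$-existential. Admissible sets are closed under finite unions, products with boxes, and permutations and projections of the real coordinates. They are closed under finite intersections too, by using separate auxiliary variables for each set. Finally, if almost every point has a neighborhood over which $Y$ is admissible, then $Y$ is admissible. So in proving admissibility we may pass finitely many times to a neighborhood of almost every point.

\begin{lemma}\label{one}
Let $I\subset\R^a$ and $J\subset\R^b$ be boxes, with $b\ge1$. Let $S\subset O\times I\times J$ be given by a Boolean combination of sign conditions on functions $F_1,\dots,F_k$ analytic near $O\times I\times J$. Suppose that no $F_l(h,x,\cdot)$, with $(h,x)\in O\times I$, vanishes identically on $J$. Then every $h_0\in O$ has a neighborhood over which the projection of $S$ to $O\times I$ is $(b-1)$-existential.
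\end{lemma}

\begin{proof}
Fix $(x_0,y_0)\in I\times J$. The product of the $F_l(h_0,x_0,\cdot)$ has a nonzero germ at $y_0$. So there are linear coordinates $y=(y',s)$ in which each factor vanishes to finite order in $s$. Apply preparation. There are a neighborhood $O'$ of $h_0$ and a small box $P$ around $(x_0,y_0)$, in the new coordinates, such that near $O'\times P$ each $F_l$ has the sign of a polynomial in $s$ with coefficients analytic in $(h,x,y')$.

Membership in $P\cap(I\times J)$ is given by linear inequalities. By the Tarski--Seidenberg theorem, the existence of $s$ with $(h,x,y',s)\in S\cap(O'\times P)$ is a Boolean combination of sign conditions on polynomials in $x$, $y'$ and those coefficients. It therefore defines a semianalytic subset of $O'\times\R^{a+b-1}$. Cover $I\times J$ by the interiors of finitely many boxes $P$, intersect the neighborhoods $O'$, and take the union of the resulting sets.
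\end{proof}

\begin{lemma}\label{compl}
If $Y\subset O\times\R^a$ is admissible and $I\subset\R^a$ is a box, then $(O\times I)\setminus Y$ is admissible.
\end{lemma}

\begin{proof}
It suffices to treat $b$-existential sets. We use induction on $b$, for all $a$ and $O$ at once. The case $b=0$ is clear.

Let $b\ge1$ and let $Y$ be the projection of a semianalytic set $S$. Over a neighborhood of any $h_0$, compactness splits $S$ into finitely many pieces, each lying over a product of two boxes and described there by one list of analytic functions. The complement of a union is the intersection of the complements, and the complement of one box in another is semianalytic. So we may assume that $S\subset O\times I\times J$ is given by sign conditions on $F_1,\dots,F_k$, analytic near $O\times U\times J$ for an open set $U\supset I$.

Apply Lemma \ref{slices} to each $F_l$. After passing to a neighborhood of almost any point and cutting $I$ into smaller boxes, we have on $O\times I\times J$
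\[
F_l(h,x,y)=\sum_i\beta_{li}(h,x,y)A_{li}(h,x),\qquad A_{li}(h,x)=F_l(h,x,y_{li}).
\]
Partition $O\times I$ into finitely many semianalytic sets by recording the following for each $l$. Either all $A_{li}$ vanish, or we record the first index $j=j(l)$ that maximizes $|A_{lj}|$, together with the sign of $A_{lj}$. Fix a set $M$ of this partition. It suffices to show that $M\setminus Y$ is admissible.

For $l$ of the first kind, $F_l=0$ on $M\times J$. For $l$ of the second kind put $v_{li}=A_{li}/A_{lj}\in[-1,1]$. The graph $\Gamma$ of the vector $v=(v_{li})$ over $M$ is semianalytic, since it is given by the equations $v_{li}A_{lj}=A_{li}$. Regarding $v$ now as a free variable, define
\[
\tilde F_l(h,x,v,y)=1+\sum_iv_{li}\big(\beta_{li}(h,x,y)-\beta_{li}(h,x,y_{lj})\big).
\]
This function is analytic and equals $1$ at $y=y_{lj}$, so it never vanishes identically in $y$. On $\Gamma\times J$,
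\[
A_{lj}\tilde F_l=A_{lj}+F_l(h,x,y)-F_l(h,x,y_{lj})=F_l(h,x,y).
\]
Thus on $\Gamma\times J$ the condition defining $S$ is equivalent to a Boolean combination of sign conditions on the $\tilde F_l$.

Let $\tilde Y$ be the set of $(h,x,v)$, with $x\in I$ and all $|v_{li}|\le1$, for which some $y\in J$ satisfies this new condition. By Lemma \ref{one}, $\tilde Y$ is $(b-1)$-existential locally in $h$. By induction, $\Gamma\setminus\tilde Y$ is admissible. Since $\Gamma$ is a graph over $M$, the projection of $\Gamma\setminus\tilde Y$ is exactly $M\setminus Y$.
\end{proof}

A \emph{sentence} is a formula without free real variables. It is true or false at each $h\in H$, when $\ell$ is taken to be the restriction of $h$ to $K$.

\begin{theorem}\label{stable}
The truth value of any sentence is constant on a neighborhood of almost every $h\in H$.
\end{theorem}

\begin{proof}
By introducing variables for intermediate terms, we may assume that every atomic part of the sentence is a polynomial sign condition, the graph relation of a fixed restricted analytic function, or the relation $y=h(u)$. Map each real variable into $(-1,1)$ by the semialgebraic analytic bijection $x\mapsto x/\sqrt{1+x^2}$. The compact domains go to compact subsets of open cubes. By Lemma \ref{hilbert}(i), each atomic relation becomes a semianalytic set over $H$. Lemma \ref{compl} and the closure properties show that every subformula defines an admissible set. In particular, the set $Y\subset H$ where the sentence holds is admissible, with $a=0$.

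It remains to show that the indicator of a $b$-existential set $Y\subset O$ is locally constant almost everywhere. We use induction on $b$ and work over a small ball $O$. If $b=0$, each defining function is either identically zero or, by Lemma \ref{null}, nonzero outside a relatively closed null set. This gives the claim.

If $b\ge1$, split the semianalytic set into finitely many pieces $S\subset O\times J$, each given by functions $F_l$ analytic near $O\times J$. Functions that vanish on $O\times J$ have known sign and can be dropped. For each other $F_l$, choose $y_l\in J$ with $F_l(\cdot,y_l)\not\equiv0$ and remove the null zero set of this function from $O$. On the remaining open set, Lemma \ref{one} applies with $a=0$ and reduces $b$ by one.
\end{proof}

\begin{remark}
The null set cannot be omitted, because a function near $h=0$ can have any number of zeros. Other genericity conditions have been used in model theory to prove o-minimality and decidability; see Le Gal (2010), Miller (2010), and Jones and Servi (2011).
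\end{remark}

\subsection{Limit laws and convergence rates}

We use three standard facts about o-minimal structures (van den Dries 1998). A bounded definable function of $t\in(0,1)$ has a limit at $0$. A definable family of nonempty sets has a definable selection. The finite members of a definable family have bounded cardinality. In addition, a function of $t$ definable in $\Ran$ either vanishes for small $t>0$ or equals $ct^q(1+o(1))$ as $t\downarrow0$, with $c\neq0$ and $q\in\mathbb Q$ (van den Dries 1986).

\begin{proof}[Proof of Theorem \ref{T1}]
For fixed $n$, the statistic $T_n$ is the restriction of a function of the observations that is definable in $\Ran$. Hence it is measurable. By Lemma \ref{hilbert} and Skorokhod's theorem we can arrange that $G_n\to G$ in $H$ almost surely. We then draw the $n$th sample from its conditional law given $G_n$.

Put $\tau(t,h)=T(t^{-2},L+th)$, so that $T_n=\tau(n^{-1/2},G_n)$. For rational $q,c_1,c_2$ and rational $\delta>0$, consider the sentences
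\begin{equation}\label{sent}
\forall t\in(0,\delta):\ c_1t^q<\tau(t,h)<c_2t^q,\qquad\qquad
\forall t\in(0,\delta):\ \tau(t,h)=0 .
\end{equation}
There are countably many of them. By Theorem \ref{stable}, there is a Borel set $H_0$ with $\gamma(H_0)=1$ such that each has locally constant truth value at each point of $H_0$.

Fix $h\in H_0$. Since $h$ is analytic near $K$, the function $\tau(\cdot,h)$ is definable in $\Ran$. Suppose first that it vanishes for small $t$. Then a sentence of the second type holds at $h$, and hence near $h$. Set $\alpha(h)=\infty$ and $C(h)=1$.

Otherwise $\tau(t,h)\sim ct^q$. Set $\alpha(h)=q/2$ and $C(h)=c$. For any rationals $c_1<c<c_2$ of the same sign, the first sentence in \eqref{sent} holds at $h$ for some $\delta$. It therefore holds, with the same $\delta$, on a neighborhood of $h$. Thus
\[
t^{-q}\tau(t,h')\to c\qquad\text{as }t\downarrow0\text{ and }h'\to h\text{ jointly}.
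\]
The same sentences show that $\alpha$ is locally constant and $C$ is continuous on $H_0$, so both are measurable. Taking $h=G$, $h'=G_n$ and $t=n^{-1/2}$ proves \eqref{law}. The construction of the probability space does not depend on the statistic, so the convergence is joint.
\end{proof}

For Theorem \ref{T2} we use the directional delta method (Shapiro 1991). Definable Lipschitz functions of finitely many variables are known to have directional derivatives; see Bolte, Daniilidis and Lewis (2009). We pass from there to $C(K)$ by approximation.

\begin{proof}[Proof of Theorem \ref{T2}]
For $t>0$ let $D_t(h)=(V(L+th)-V(L))/t$. Each $D_t$ is $1$-Lipschitz on $C(K)$, and $D_t(0)=0$. If $h$ is a polynomial, then $t\mapsto D_t(h)$ is bounded and definable, so it has a limit at $0$. Polynomials are dense in $C(K)$. Therefore $D_t$ converges, uniformly on compact sets, to a $1$-Lipschitz function $D_0$. It is positively homogeneous because $D_t(\lambda h)=\lambda D_{\lambda t}(h)$ for $\lambda>0$.

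For any curve $\vartheta$ as in \eqref{D}, compactness of $\W$ and continuity of $h$ give
\[
\limsup_{t\downarrow0}\frac{\max_w|(L+th)(\vartheta(t),w)|-V(L)}{t}
=\sup_{w,\epsilon}\{a_\vartheta(w,\epsilon)+\epsilon h(\vartheta_0,w)\}.
\]
The left side is at least $D_0(h)$. For polynomial $h$, choose $\vartheta(t)$ definably among the minimizers in $V(L+th)$. This curve has a limit at $0$ and gives equality. So $D=D_0$ on polynomials. By \eqref{D}, $D(h)\le D(h')+\|h-h'\|_\infty$ for all $h,h'$, and hence $D=D_0$ everywhere.

Under (B), $\xi(\cdot,X)$ and $\zeta(\cdot,Z)$ are uniformly bounded and uniformly Lipschitz processes on a compact subset of Euclidean space. Such processes satisfy the central limit theorem and the compact law of the iterated logarithm in $C(K)$ (Ledoux and Talagrand 1991, Chapters 10 and 14). The first gives
\[
\sqrt n\,\mathcal E_n=D_{1/\sqrt n}(G_n)\to D(G)\quad\text{in distribution}.
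\]
For $m=n$ or $m=\infty$, the second says that $h_n=G_n/\sqrt{2\log\log n}$ is almost surely relatively compact with set of limit points $\mathcal K$. With $t_n=(2\log\log n/n)^{1/2}$ we have $\mathcal E_n/t_n=D_{t_n}(h_n)$. Uniform convergence on compact sets completes the proof.
\end{proof}

\section{Consequences for the existing errors}\label{cons}

\subsection{General objective function}

Let $\Theta^*$ be the set of minimizers of $d$. Let $\mathcal U_n=\sup_\Theta|d_n-d|$ be the uniform version of the error of Arora et al. (2017).

\begin{corollary}\label{errors}
Assume (A).
\begin{enumerate}
\item[(i)] Each of $\mathcal E_n$, $\mathcal R_n$ and $\mathcal U_n$ satisfies \eqref{law} with $\alpha\ge1/2$. The vector $\sqrt n(\mathcal E_n,\mathcal R_n,\mathcal U_n)$ converges in distribution in $\R^3$, and its expectation converges.
\item[(ii)] The trained weights $\hat\theta_n$ converge in distribution to a random point of $\Theta^*$. The distance from $\hat\theta_n$ to $\Theta^*$ satisfies \eqref{law} with $\alpha>0$.
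\end{enumerate}
\end{corollary}

\begin{proof}
All these statistics are definable. Since $|d_n-d|\le n^{-1/2}\|G_n\|_\infty$, the three errors are at most $2n^{-1/2}\|G_n\|_\infty$ in absolute value. Together with $G_n\to G$, this forces $\alpha\ge1/2$. The moment bound in Lemma \ref{hilbert} gives uniform integrability, which proves (i).

The coordinates of $\hat\theta_n$ are bounded. So their exponents are nonnegative, and they converge. The limit lies in $\Theta^*$ because $d$ is continuous and $\mathcal R_n\to0$. The distance to $\Theta^*$ thus tends to zero, and its exponent is positive.
\end{proof}

\begin{remark}
Zhang et al. (2018) bounded $\mathcal R_n$ for $m=\infty$, Ji et al. (2021) bounded it for finite $m$, and Liang (2017) bounded an expected excess error. Corollary \ref{errors} gives the exact order in distribution, even when it is smaller than $n^{-1/2}$. Theorem \ref{T2} replaces $\log n$ by $\log\log n$ in the bound of Hasan and Sang (2023) and identifies the constant, which may be zero. Part (ii) needs neither the unique optimum nor the invertible Hessians used by Biau et al. (2020).
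\end{remark}

\begin{remark}
Regularized estimators are covered as well. Add to the objective a penalty $\lambda n^{-r}P(\theta,w)$, with $r$ rational and $P$ continuous and semialgebraic, such as an $\ell_1$, Frobenius or spectral norm. The resulting weights and errors are definable statistics, so Theorem \ref{T1} applies to them. The same holds for the largest excess error among all $\lambda n^{-r}$-approximate minimizers.
\end{remark}

\begin{corollary}
Assume (A), and let $S_n\subset K$ be defined by a formula from $n$ and $L_n$. Examples are the sets of global and of local Nash equilibria of the empirical game. Then $P(\#S_n=k)$ converges for each $k\in\{0,1,\dots,\infty\}$, and the limits sum to one.
\end{corollary}

\begin{proof}
Write $S_n=S(n^{-1/2},G_n)$. For each $k$, the statement ``$\#S(t,h)=k$ for all $t\in(0,\delta)$'' is a sentence. For $k=\infty$ this holds because a subset of $K$ is infinite exactly when it has an accumulation point. For fixed $h$, the cardinality $\#S(t,h)$ takes finitely many values, so by o-minimality it is constant for small $t$. Apply Theorem \ref{stable} to these sentences with rational $\delta$. On the probability space of Theorem \ref{T1}, $\#S_n$ is then almost surely eventually constant.
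\end{proof}

The limit $D(G)$ need not be computed in order to use it.

\begin{corollary}
Assume (B), with $m=n$ or $m=\infty$. Let $b\to\infty$ and $b/n\to0$. Let $\hat q$ be the $\beta$-quantile of $\sqrt b\,(\min d_b-\min d_n)$, where $d_b$ is computed from a uniformly chosen subsample of size $b$ (of the pairs $(X_i,Z_i)$ if $m=n$). If $0<\beta<1$ and the $\beta$-quantile of $D(G)$ is not zero, then
\[
P\big(\min d\ge\min d_n-\hat q/\sqrt n\big)\to\beta .
\]
\end{corollary}

\begin{proof}
By Politis and Romano (1994), the conclusion holds whenever $\sqrt n\,\mathcal E_n$ has a limit law with no atom at its $\beta$-quantile. So it suffices to show $P(D(G)=c)=0$ for $c\ne0$.

Restrict $D$ to the support of $G$, a closed subspace of $C(K)$. A Lipschitz function on this space is G\^ateaux differentiable almost everywhere for the law of $G$ (Phelps 1978). At such a point $h$ with $D(h)=c$, homogeneity shows that the derivative in the direction $h$ is $c\neq0$. The derivative is therefore nonzero in one of a fixed countable dense set of Cameron--Martin directions. Along the line in that direction, $h$ is isolated in $\{D=c\}$. The Fubini argument of Lemma \ref{null} now applies.
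\end{proof}

\subsection{Neural network distance}

The two examples below have $\phi(x)=x$. The first shows that the form of \eqref{law} cannot be simplified.

\begin{proposition}\label{exponents}
For any rational $\alpha_1,\alpha_2>1/2$ there is a GAN satisfying (A) for which the exponent of $\mathcal R_n$ equals $\alpha_1$ on an event of probability $1/2$ and $\alpha_2$ on its complement.
\end{proposition}

\begin{proof}
Write $\kappa_i=2\alpha_i/(2\alpha_i-1)=a_i/b_i>1$ with positive integers $a_i,b_i$. Let $X$ and $Z$ be uniform on $[-1,1]^2$. Take $f_w(x)=\langle w,x\rangle$ with $\|w\|\le1$. For $\theta\in[0,1]^2$ take
\[
g_\theta(z)=z+r(\cos\omega,\sin\omega),\qquad r=1+\theta_1^{a_1}+\theta_2^{a_2},\qquad\omega=\theta_1^{b_1}-\theta_2^{b_2}.
\]
Put $t=n^{-1/2}$ and $\eta_n=\sqrt n(\bar X-\bar Z)$. Then $d=r$ and $d_n=\|r(\cos\omega,\sin\omega)-t\eta_n\|$. On the probability space of Theorem \ref{T1}, $\eta_n$ converges to a nondegenerate centered Gaussian vector. Call its second coordinate $\eta$.

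For large $n$, $d_n$ increases with $r\geq1$. So at a minimizer $r=1+|\omega|^\kappa$, where $\kappa=\kappa_1$ for $\omega\ge0$ and $\kappa=\kappa_2$ for $\omega<0$. This is a continuously differentiable function of $\omega$. The minimizing $\omega$ tends to zero, since $\mathcal R_n\to0$. Setting the derivative of $d_n^2$ in $\omega$ to zero gives
\[
\kappa\operatorname{sgn}(\omega)|\omega|^{\kappa-1}(1+o(1))=t(\eta+o(1)).
\]
Hence $\omega$ has the sign of $\eta$, and
\[
\mathcal R_n=|\omega|^{\kappa_i}\sim(|\eta|/\kappa_i)^{2\alpha_i}\,n^{-\alpha_i},
\]
with $i=1$ if $\eta>0$ and $i=2$ if $\eta<0$.
\end{proof}

The second example shows that Lipschitz activations are not enough for either theorem.

\begin{proposition}
There is a one-dimensional GAN with a ReLU discriminator, a location generator, uniform input and a target with a bounded, compactly supported density, for which $\sqrt n\,\mathcal E_n$ does not converge in distribution.
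\end{proposition}

\begin{proof}
Let $m=\infty$, let $Z$ be uniform on $[-1,1]$, and let $g_\theta(z)=z+\theta$ with $|\theta|\le1/8$. Take
\[
f_{\lambda,s}(x)=(1-\lambda)|x|-\lambda|x-s|,\qquad0\le\lambda\le1,\quad|s|\le1/8,
\]
which is a network of four ReLU units. Put $r_k=8^{-k^2}$ for $k\ge1$. Let $X$ have a symmetric density $p$ which, for $r_{k+1}<|x|\le r_k$, equals $1$ if $k$ is odd and $2$ if $k$ is even. This uses mass at most $1/2$. Spread the remaining mass uniformly over two intervals outside $[-1/8,1/8]$, placed so that $\E|X|=1/2$.

For $|s|\le1/8$,
\[
B(s):=\E|X-s|-\tfrac12=2\int_0^{|s|}(|s|-x)p(x)\,dx\ge s^2 .
\]
Also $\E|Z+s|=(1+s^2)/2$ for $|s|\le1$. Put $t=n^{-1/2}$ and
\[
\eta_n(s)=n^{-1/2}\sum_{i=1}^n(|X_i-s|-\E|X-s|).
\]
By Skorokhod's theorem we may assume that $\eta_n$ converges uniformly to a continuous Gaussian process. Its value $\eta$ at $0$ is nondegenerate. For large $n$ we have $L_n>0$, and so
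\[
d_n(\theta)=\max\Big\{\max_s\big[\tfrac12(\theta-s)^2-B(s)-t\eta_n(s)\big],\ t\eta_n(0)-\tfrac12\theta^2\Big\}.
\]
The same formula with $t=0$ shows that $\min d=0$.

Substitute $\theta=\sqrt t\,u$ and $s=\sqrt t\,y$, and divide by $t$. The result is $O(1)$ at $u=0$ and is at least $u^2/2-O(1)$, so the minimizing $u$ stay bounded. The maximizing $y$ then stay bounded as well, since $B(\sqrt t\,y)/t\ge y^2$.

Take $n=(r_kr_{k+1})^{-2}$, so that $r_k/\sqrt t\to\infty$ and $r_{k+1}/\sqrt t\to0$. Then $B(\sqrt t\,y)/t\to jy^2$ locally uniformly, with $j=1$ along odd $k$ and $j=2$ along even $k$. Therefore
\[
\sqrt n\,\mathcal E_n\to\min_u\max\Big\{\frac{j\,u^2}{2j-1}-\eta,\ \eta-\frac{u^2}2\Big\}
=\max(-\eta,0)+\frac{\max(\eta,0)}{4j-1}.
\]
The two limits have different means.
\end{proof}

\section{Conclusion}\label{conc}

For analytic networks, the errors and the trained weights of a GAN have limit laws at every compactly supported target, however degenerate the optimum is. The proof uses only the properties in Lemma \ref{hilbert}. It therefore applies equally to other estimators defined from an analytic empirical average, such as least squares, maximum likelihood in misspecified models, and games with more than two levels.

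Several questions remain. Theorem \ref{T1} describes $\alpha$ and $C$ through a Gaussian perturbation of the population problem, but it does not compute them for a given architecture. We do not know whether $\alpha$ always takes only finitely many values. For ReLU networks with subanalytic distributions we have treated the value error only, and the limit law of the trained weights is open. Unbounded inputs are not covered, since the losses may then have no common domain of holomorphy.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Arora, S., Ge, R., Liang, Y., Ma, T. and Zhang, Y. (2017). Generalization and equilibrium in generative adversarial nets (GANs). \emph{ICML}.

Biau, G., Cadre, B., Sangnier, M. and Tanielian, U. (2020). Some theoretical properties of GANs. \emph{Ann. Statist.} 48.

Bolte, J., Daniilidis, A. and Lewis, A. (2009). Tame functions are semismooth. \emph{Math. Program.} 117.

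Cluckers, R. and Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Math. J.} 156.

Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.} 44.

Denef, J. and van den Dries, L. (1988). $p$-adic and real subanalytic sets. \emph{Ann. of Math.} 128.

van den Dries, L. (1986). A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull. Amer. Math. Soc.} 15.

van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. \emph{Israel J. Math.} 85.

Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Ann. Statist.} 37.

Gabrielov, A. (1968). Projections of semi-analytic sets. \emph{Funct. Anal. Appl.} 2.

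Goodfellow, I. et al. (2014). Generative adversarial nets. \emph{NIPS}.

Hasan, M. and Sang, H. (2023). Error analysis of generative adversarial network. arXiv preprint.

Ji, K., Zhou, Y. and Liang, Y. (2021). Understanding estimation and generalization error of generative adversarial networks. \emph{IEEE Trans. Inform. Theory} 67.

Jones, G. and Servi, T. (2011). On the decidability of the real field with a generic power function. \emph{J. Symbolic Logic} 76.

Kaji, T., Manresa, E. and Pouliot, G. (2023). An adversarial approach to structural estimation. \emph{Econometrica} 91.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Le Gal, O. (2010). A generic condition implying o-minimality for restricted $C^\infty$-functions. \emph{Ann. Fac. Sci. Toulouse Math.} 19.

Liang, T. (2017). How well can generative adversarial networks learn densities: a nonparametric view. arXiv preprint.

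Meitz, M. (2021). Statistical inference for generative adversarial networks and other minimax problems. arXiv:2104.10601.

Meitz, M. and Shapiro, A. (2025). Minimax asymptotics. arXiv:2504.11269.

Miller, D. J. (2010). Constructing o-minimal structures with decidable theories using generic families of functions from quasianalytic classes. arXiv preprint.

Phelps, R. R. (1978). Gaussian null sets and differentiability of Lipschitz map on Banach spaces. \emph{Pacific J. Math.} 77.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22.

Ramis, J.-P. (1970). \emph{Sous-ensembles analytiques d'une vari\'et\'e banachique complexe}. Springer.

Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. \emph{Ann. Oper. Res.} 30.

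Shapiro, A. (2008). Asymptotics of minimax stochastic programs. \emph{Statist. Probab. Lett.} 78.

Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.

Zhang, P., Liu, Q., Zhou, D., Xu, T. and He, X. (2018). On the discrimination-generalization tradeoff in GANs. \emph{ICLR}.

\endgroup
\end{document}
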